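\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\slack}{\operatorname{sl}}
\allowdisplaybreaks

\begin{document}

\title{GMM and M Estimation on Nearly Dense Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When unlinked groups of observations are independent, GMM and M estimators are consistent as soon as the average degree is $o(n)$. The available proofs of root-$n$ asymptotic normality stop at degree $\sqrt n$, where normality can fail even for uncorrelated data. This paper shows that the gap closes, up to a factor $n^{o(1)}$, on random networks. If the mean degree is $n^\alpha$, normality holds for every $\alpha<1$ when the covariance matrix of the scores has bounded eigenvalues, and it can fail at degrees proportional to $n$. For $\alpha<3/4$, no eigenvalue condition is needed. The results follow from a new bound on cumulants in which the degree is replaced by its square root. A variance estimator is shown to be consistent for $\alpha<2/3$.
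\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{Sasaki2025} develops GMM and M estimation in the network framework of \citet*[KMS,][]{KMS2021}. His consistency and normality results make very different demands on the network. Consider the dependency-graph case, in which groups of nodes with no link between them are independent. His condition for the uniform law of large numbers then says that the average degree is $o(n)$. The central limit theorem (CLT) of KMS, which he uses for root-$n$ normality, requires at least that the average degree be $o(\sqrt n)$. It is natural to ask whether the second restriction is needed on a typical network, or whether the condition for consistency already delivers normality.

The literature on dependency graphs leaves this question open. Take bounded variables whose sum has variance of order $n$, and let $\Delta$ be the maximal degree. The standard bounds from Stein's method \citep{BaldiRinott1989,ChenShao2004,Ross2011} are informative for $\Delta=o(n^{1/4})$ at best. Their recent refinements \citep{CaiShaoZhang2026,Janisch2026} also work with neighborhood sizes. The cumulant method \citep{Janson1988,FMN2016} reaches $\Delta\le n^{1/2-\varepsilon}$. No criterion based on degrees alone can pass $\sqrt n$. Under two-way clustering, the variables $\xi_a\xi'_b$, $a,b\le\sqrt n$, formed from independent random signs are uncorrelated and have degree below $2\sqrt n$, yet their normalized sum converges to a product of two normals \citep[cf.][]{Menzel2021}.

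Other CLTs for network data add restrictions on the dependence between linked nodes. They assume bounds on all joint cumulants \citep{Feray2018}, bounds on the influence of primitive shocks \citep{JiangEtAl2025,SasakiZheng2026}, or a model of interaction \citep{LiWager2022,Deb2025}.

The main contribution of this paper is a CLT that passes the $\sqrt n$ barrier without such restrictions. Only the network is assumed to be typical. The joint law of the data may be chosen adversarially after the network has been drawn. For mean degree $n^\alpha$, the CLT holds for all $\alpha<3/4$. It holds for all $\alpha<1$ if the covariance matrix has bounded eigenvalues, which is the usual meaning of weak cross-sectional dependence \citep{CPT2011}. A counterexample shows that the exponent $1$ is sharp. To my knowledge, these are the first such results for any $\alpha\ge1/2$.

Several ingredients are borrowed. The device of centering the adjacency matrix while keeping its entries on links equal to one comes from the study of the theta number \citep{Lovasz1979,Juhasz1982}. Its extension to higher cumulants uses an identity familiar from cluster expansions \citep{ScottSokal2005}. I also use the light and heavy pairs of \citet{FKS1989} and the color coding of \citet{AYZ1995}. Controlling a polynomial through rooted polynomials is in the spirit of \citet{KimVu2000}. The new step is a self-improving bound on all rooted polynomials at once.

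Section \ref{sec:setup} gives the setup and Section \ref{sec:main} the limit theory. Sections \ref{sec:m} and \ref{sec:gmm} treat M and GMM estimation, and Section \ref{sec:summary} lists what remains open. Proofs are in the appendix.

\section{The Setup}\label{sec:setup}

Write $N_n=\{1,\dots,n\}$, let $\|\cdot\|$ be the Euclidean or operator norm, and let $\kappa_q(\xi)$ be the $q$-th cumulant of $\xi$. A bound $n^{a+o(1)}$ means $O(n^{a+\varepsilon})$ for every $\varepsilon>0$.

\subsection{Dependence on a Random Network}

We observe random vectors $\{Y_{n,i}\}_{i\in N_n}$ on the nodes of a network $G_n$.

\begin{assumption}[Dependency Graph]\label{a:dep}
If $I,J\subset N_n$ are disjoint and no link of $G_n$ joins them, then $(Y_{n,i})_{i\in I}$ and $(Y_{n,j})_{j\in J}$ are independent.
\end{assumption}

In the notation of KMS, the dependence coefficients satisfy $\vartheta_{n,s}=0$ for $s\ge2$. Examples include arbitrary functions of independent shocks attached to links or cliques. They also include coordinatewise transformations of Gaussian vectors in which unlinked nodes are uncorrelated.

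\begin{assumption}[Random Meetings]\label{a:net}
For a fixed $\alpha\in(0,1)$, each pair of nodes meets independently with probability $p=n^{\alpha-1}$. Every link of $G_n$ joins a pair that has met.
\end{assumption}

Let $A=A_n$ be the adjacency matrix of the meeting graph, and put $\Delta=np=n^\alpha$. The leading case is the Erd\H{o}s--R\'enyi network, in which every meeting produces a link. Links may also be selected from the meetings in any way, for instance strategically. By coupling, the assumption covers block and graphon models with link probabilities at most $p$.

As in KMS, the analysis conditions on the network. Each result under Assumption \ref{a:net} holds for all sequences $(A_n)$ outside a null set that depends only on $\alpha$. Once such a sequence is fixed, the result applies to \emph{every} array that meets the remaining assumptions, and probabilities refer to that array.

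\subsection{Function Classes}

Let $f(y,\theta)$ be a criterion or moment function on a parameter space $\Theta\subset\mathbb R^d$, with true value $\theta_0$. Put $g=\nabla_\theta f$ for M estimation and $g=f$ for GMM. All functions are measurable in $y$.

\begin{assumption}[Regularity]\label{a:reg}
The $Y_{n,i}$ have a common law that does not depend on $n$. The set $\Theta$ is compact and has $\theta_0$ in its interior. The function $f$ is bounded and is Lipschitz in $\theta$ uniformly in $y$. On a closed ball around $\theta_0$, the functions $g$ and $D_\theta g$ exist and have the same two properties.
\end{assumption}

\begin{assumption}[Variance]\label{a:var}
$n^{-1}\Var\bigl(\sum_i g(Y_{n,i},\theta_0)\bigr)\to\Sigma$.\footnote{\citet{Sasaki2025} prints $n^{-2}$ in the corresponding condition. The root-$n$ rate in his conclusions corresponds to $n^{-1}$.} If $\alpha\ge3/4$, there is $\zeta<1-\alpha$ such that, for each coordinate $g_k$, the covariance matrix of $(g_k(Y_{n,i},\theta_0))_{i\in N_n}$ has norm $O(n^\zeta)$.
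\end{assumption}

\section{Central Limit Theorem}\label{sec:main}

In this section, $\{X_{n,i}\}$ is a real array with $|X_{n,i}|\le1$ that takes the place of $\{Y_{n,i}\}$ in Assumption \ref{a:dep}. On a graph with degrees of order $\Delta$, \citet{Janson1988} shows that $\kappa_q(\sum_iX_{n,i})=O(n\Delta^{q-1})$. On a random network, $\Delta$ can be replaced by roughly $\sqrt\Delta$ once a few nodes are downweighted.

\begin{theorem}[Square-Root Bound on Cumulants]\label{t:cum}
Let Assumptions \ref{a:dep}--\ref{a:net} hold and fix $t>0$. There are nonrandom weights $y_{n,i}\in[0,1]$, all but at most $n^{1-2t}$ of which equal one, such that for every fixed $q\ge2$,
\[
\Bigl|\kappa_q\Bigl(\sum_{i\in N_n}y_{n,i}X_{n,i}\Bigr)\Bigr|\le n^{1+o(1)}\bigl(n^t\sqrt\Delta\bigr)^{q-1}.
\]
\end{theorem}

The weights depend on the law of the array. They serve only in the proofs, and the next result concerns the unweighted sum.

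\begin{theorem}[Central Limit Theorem]\label{t:clt}
Let Assumptions \ref{a:dep}--\ref{a:net} hold and $EX_{n,i}=0$. Put $\sigma_n^2=\Var(\sum_iX_{n,i})$ and suppose $\liminf\sigma_n^2/n>0$. Suppose also that either
(i) $\alpha<3/4$, or
(ii) the covariance matrix of $(X_{n,i})_{i\in N_n}$ has norm $O(n^\zeta)$ for some $\zeta<1-\alpha$.
Then
\[
\sigma_n^{-1}\sum_{i\in N_n}X_{n,i}\stackrel{d}{\to}N(0,1).
\]
\end{theorem}

Condition (ii) holds, for example, when $X_{n,i}$ is any function of independent shocks on the links at $i$. Each nonconstant term of the Hoeffding decomposition then enters at most two of the variables, so the norm is at most two.

The range $\alpha<1$ cannot be extended to its endpoint.

\begin{theorem}[Failure at Linear Degree]\label{t:fail}
Let $G_n$ be the Erd\H{o}s--R\'enyi network with a fixed link probability $p\in(0,1)$. Almost surely, there is an array of standard normal variables $Y_{n,i}$ satisfying Assumption \ref{a:dep} such that $X_{n,i}=(\cos Y_{n,i}-e^{-1/2})/2$ has the following properties. Its mean is zero, its covariance matrix has bounded norm, and $\sigma_n^2/n$ has a positive limit. No subsequence of $\sigma_n^{-1}\sum_iX_{n,i}$ has a normal limit.
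\end{theorem}

The proof of Theorem \ref{t:cum} starts by writing cumulants as polynomials in the data whose coefficients are centered links. Along any path in such a polynomial, the randomness of the network gives square-root cancellation, whatever the data are. The difficulty lies at branch points, because the data can be aligned with the neighborhoods of particular nodes. The weights remove the nodes at which this happens in expectation. Alignment on rare events is excluded by taking cumulants again, which produces polynomials with more links. An extremal argument closes the resulting recursion.

\section{M Estimation}\label{sec:m}

Let $\hat\theta_M$ maximize $n^{-1}\sum_if(Y_{n,i},\theta)$ over $\Theta$.

\subsection{Asymptotic Normality of the M Estimator}

\begin{assumption}[Identification for M Estimation]\label{a:m}
The function $\theta\mapsto Ef(Y_{n,i},\theta)$ has the unique maximizer $\theta_0$, and $H=E\nabla_{\theta\theta}f(Y_{n,i},\theta_0)$ is nonsingular.
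\end{assumption}

\begin{corollary}[Asymptotic Normality of the M Estimator]\label{c:m}
Under Assumptions \ref{a:dep}--\ref{a:m}, $\sqrt n(\hat\theta_M-\theta_0)\stackrel{d}{\to}N(0,H^{-1}\Sigma H^{-1})$.
\end{corollary}

Applied to $f(y,\theta)=-(\cos y-\theta)^2$ on $\Theta=[-1,1]$, Theorem \ref{t:fail} shows that the corollary is false when the meeting probability is constant.

\subsection{Guide in Practice for M Estimation}\label{sec:guide}

Suppose that the meeting graph is observed, as it is when it coincides with $G_n$. Given an estimate $\hat\theta$, compute
\[
\tilde g_i=g(Y_{n,i},\hat\theta)-\frac1n\sum_{j}g(Y_{n,j},\hat\theta),
\qquad
\hat\Sigma=\frac1n\sum_i\tilde g_i\tilde g_i^\top+\frac1n\sum_{i\ne j}A_{ij}\,\tilde g_i\tilde g_j^\top .
\]
This is the network HAC estimator truncated at distance one. The usual count of connected quadruples proves its consistency for $\alpha<1/3$. Square-root cancellation doubles the exponent.

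\begin{corollary}[Variance Estimation]\label{c:hac}
Let Assumptions \ref{a:dep}--\ref{a:var} hold with $\alpha<2/3$ and $Eg(Y_{n,i},\theta_0)=0$. If $\hat\theta-\theta_0=O_p(n^{-1/2})$, then $\hat\Sigma\stackrel{p}{\to}\Sigma$.
\end{corollary}

Standard errors are obtained from $\hat H^{-1}\hat\Sigma\hat H^{-1}/n$, where $\hat H$ is the sample Hessian at $\hat\theta_M$.

\section{GMM Estimation}\label{sec:gmm}

Let $\bar f_n(\theta)=n^{-1}\sum_if(Y_{n,i},\theta)$. The estimator $\hat\theta_{GMM}$ minimizes $\bar f_n(\theta)^\top W_n\bar f_n(\theta)$ over $\Theta$.

\subsection{Asymptotic Normality of the GMM Estimator}

\begin{assumption}[Identification for GMM Estimation]\label{a:gmm}
The function $\theta\mapsto Ef(Y_{n,i},\theta)$ has the unique zero $\theta_0$, and $G=ED_\theta f(Y_{n,i},\theta_0)$ has full column rank. The matrices $W_n$ are positive semidefinite and converge in probability to a positive definite $W$.
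\end{assumption}

\begin{corollary}[Asymptotic Normality of the GMM Estimator]\label{c:gmm}
Under Assumptions \ref{a:dep}--\ref{a:var} and \ref{a:gmm},
\[
\sqrt n(\hat\theta_{GMM}-\theta_0)\stackrel{d}{\to}N\bigl(0,(G^\top WG)^{-1}G^\top W\Sigma WG(G^\top WG)^{-1}\bigr).
\]
\end{corollary}

\subsection{Guide in Practice for GMM Estimation}

Start with $W_n=I$ and form $\hat\Sigma$ as in Section \ref{sec:guide}. Then re-estimate with $W_n=\hat\Sigma^{-1}$, and let $\hat G$ be the sample Jacobian. If $\alpha<2/3$ and $\Sigma$ is nonsingular, Corollaries \ref{c:hac} and \ref{c:gmm} justify the variance estimate $(\hat G^\top\hat\Sigma^{-1}\hat G)^{-1}/n$.

\section{Summary and Discussions}\label{sec:summary}

For weakly correlated scores, the critical degree for root-$n$ normality is $n^{1/2+o(1)}$ over all dependency graphs and $n^{1-o(1)}$ over random ones. On random networks, the condition of \citet{Sasaki2025} for consistency is therefore nearly enough for normality.

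Several questions are not settled here. The results do not cover degrees that are $o(n)$ but exceed every $n^\alpha$ with $\alpha<1$. I do not know whether the eigenvalue condition can be dropped for $\alpha\ge3/4$, or whether $\hat\Sigma$ is consistent for $\alpha\ge2/3$. Dependence between unlinked nodes, which KMS allow, is not treated.

\appendix
\section*{Appendix}

Appendix \ref{app:graph} establishes the required properties of the meeting graph, and Appendix \ref{app:pattern} sets up the cumulant expansion. The theorems and corollaries are then proved in order. The index $n$ is usually suppressed. Empty products equal one and empty maxima equal zero.

\section{Proofs}

\subsection{Properties of the Meeting Graph}\label{app:graph}

Adding links preserves Assumption \ref{a:dep}, so I take $G_n$ to be the meeting graph. Let $n$ be so large that $p\le1/2$, and define
\[
M_{ij}=\frac{A_{ij}-p}{1-p}\quad(i\ne j),\qquad M_{ii}=0 .
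\]
Then $M_{ij}=1$ on links, $|M_{ij}|\le1$, and $|M_{ij}|\le M_{ij}+4p$. In this subsection only, probabilities refer to the graph. For $i\neq j$ we have $EM_{ij}=0$, $EM_{ij}^2\le2p$, and $E|M_{ij}|=2p$. Fix an integer $D_0>1/(1-\alpha)$.

\begin{lemma}\label{l:basic}
Almost surely, the following hold for all large $n$.
\begin{enumerate}
\item[(i)] $\|M\|\le\sqrt\Delta\log n$, and all degrees are at most $2\Delta$. In particular, the matrix $(|M_{ij}|)$ has row sums, and hence norm, at most $4\Delta$.
\item[(ii)] $\sum_v\prod_{r=1}^{D_0}|M_{x_rv}|\le\log^2n$ for all distinct $x_1,\dots,x_{D_0}$.
\item[(iii)] $|z^\top Mz|\le h(1+\sqrt{hp})\log^2n$ for every integer $h\geq 1$ and every $z\in[-1,1]^n$ with at most $h$ nonzero entries.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix Bernstein inequality \citep{Tropp2012} gives $P(\|M\|\ge s)\le2n\exp\{-s^2/(4\Delta+2s/3)\}$. With Chernoff's bound for the degrees, this gives (i).

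In (ii), the summands are independent, lie in $[0,1]$, and have total mean at most $n(2p)^{D_0}\to0$. The sum therefore exceeds $\log^2n$ with probability at most $2e^{-\log^2n}$. There are at most $n^{D_0}$ tuples.

In (iii), the form is affine in each coordinate, so it suffices to consider the at most $(2n+1)^h$ vectors with entries in $\{-1,0,1\}$. For each, Bernstein's inequality bounds the failure probability by $2e^{-ch\log^2n}$.

All failure probabilities are summable in $n$, so the Borel--Cantelli lemma applies.
\end{proof}

A \emph{shape} is a finite loopless multigraph whose vertices are divided into a set $R$ of \emph{roots} and a set $F$ of \emph{free vertices}. Each $a\in F$ has a weight $m_a\in\{1,2,\dots\}$, and at most $m_a$ parallel edges join $a$ to any other vertex. For $P\subset F$, write $m(P)=\sum_{a\in P}m_a$. Paths have distinct vertices and may consist of a single vertex.

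Take pairwise disjoint sets $V_b\subset N_n$ for $b\in R\cup F$, and functions $z_a:V_a\to[-1,1]$ for $a\in F$. For $R\subset K\subset R\cup F$ and $x\in\prod_{b\in K}V_b$, define
\[
T_K(x)=\sum_{i}\ \prod_{a\notin K}z_a(i_a)\prod_{\text{edges }ab\text{ not inside }K}M_{i_ai_b},
\]
where $i$ runs over the extensions of $x$ to $\prod_{b\in R\cup F}V_b$.

\begin{lemma}[Cancellation along a Path]\label{l:path}
Almost surely, the following holds for every shape and every path $a_0,a_1,\dots,a_L$ with $a_0\in R$ and $P=\{a_1,\dots,a_L\}\subset F$. Uniformly in the sets $V_b$ and the functions $z_a$,
\[
\frac1n\sum_{u\in V_{a_0}}\ \max_{x:\,x_{a_0}=u}T_R(x)^2\le n^{o(1)}\Delta^{m(P)}\bigl(1+\max|T_{R\cup P}|\bigr)^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one block.} Let $I,J\subset N_n$ be disjoint. Let $(c_{uv})_{u\in I,v\in J}$ be a function of the links other than those between $I$ and $J$, and put $h_v=\max_u|c_{uv}|$. I claim that, outside an event of probability at most $2\cdot5^ne^{-n\log^3n}$, Lemma \ref{l:basic}(i) implies
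\begin{equation}\label{e:block}
\Bigl\|\Bigl(\sum_{v\in J}M_{uv}c_{uv}\Bigr)_{u\in I}\Bigr\|\le C\sqrt\Delta\,(\log n)^3\,\|h\| .
\end{equation}

Condition on the other links and normalize $\|h\|=1$. It suffices to bound $\sum_{u,v}w_uc_{uv}M_{uv}$ for the at most $5^n$ vectors $w$ in a $1/2$-net of the unit sphere. Round $\max(|w_u|,1/n)$ and $\max(h_v,1/n)$ up to powers of two, obtaining $w'_u$ and $h'_v$. Then $\|w'\|,\|h'\|\le3$. Call $(u,v)$ light if $w'_uh'_v\le\sqrt\Delta/n$, and heavy otherwise.

The light terms are independent, centered, and bounded by $\sqrt\Delta/n$, and their total variance is at most $2p$. By Bernstein's inequality, for large $n$ their sum exceeds $\sqrt\Delta\log^3n$ in absolute value with probability at most $2e^{-n\log^3n}$.

The heavy terms contribute at most $\sum_{\rm heavy}w'_uh'_v(M_{uv}+4p)$. The heavy pairs form $O(\log^2n)$ rectangles, namely products of level sets of $w'$ and $h'$. On each rectangle, $|\sum w'_uh'_vM_{uv}|\le9\|M\|$. Moreover,
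\[
4p\sum_{\rm heavy}w'_uh'_v\le\frac{4pn}{\sqrt\Delta}\|w'\|^2\|h'\|^2\le324\sqrt\Delta .
\]
This proves \eqref{e:block}.

\emph{Step 2: induction along the path.} There are countably many shapes and paths, so fix one. Rounding the values of the $z_a$ to a grid of mesh $n^{-\log n}$ changes every $T_K$ by $o(1)$. We may therefore assume that the values lie on this grid. Put $K_l=R\cup\{a_1,\dots,a_l\}$, and for $u\in V_{a_l}$ let
\[
h_l(u)=\max\{|T_{K_l}(x)|:x_{a_l}=u\}.
\]
For $l\ge1$ and $x_{a_{l-1}}=u$, separating one edge $a_{l-1}a_l$ gives
\[
T_{K_{l-1}}(x)=\sum_{v\in V_{a_l}}M_{uv}\,c(x,v),\qquad|c(x,v)|\le h_l(v).
\]
If $m_{a_l}\ge2$, Lemma \ref{l:basic}(i) yields $\|h_{l-1}\|\le4\Delta\|h_l\|$.

If $m_{a_l}=1$, the edge $a_{l-1}a_l$ is simple. Since the sets $V_b$ are disjoint, $c(x,v)$ involves no link between $V_{a_{l-1}}$ and $V_{a_l}$. Hence \eqref{e:block} applies to $c_{uv}=c(x(u),v)$ for each fixed choice of the sets, the grid functions, and a map $u\mapsto x(u)$ with $x(u)_{a_{l-1}}=u$. There are $e^{O(n\log^2n)}$ choices. Almost surely, \eqref{e:block} therefore holds for all of them when $n$ is large. Taking $x(u)$ to be a maximizer gives $\|h_{l-1}\|\le C\sqrt\Delta(\log n)^3\|h_l\|$.

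In both cases, $\|h_{l-1}\|\le n^{o(1)}\Delta^{m_{a_l}/2}\|h_l\|$. Multiply these inequalities and use $\|h_L\|\le\sqrt n\max|T_{R\cup P}|$.
\end{proof}

Except in Appendix \ref{app:fail}, I now fix a sequence of graphs for which Lemmas \ref{l:basic} and \ref{l:path} hold.

\subsection{Patterns and Their Cumulants}\label{app:pattern}

Let $X^{(1)},X^{(2)},\dots$ be independent copies of the array $X$. Independently, let $U_i^{(l)}$, for $i\in N_n$ and $l\ge1$, be i.i.d.\ \emph{colors} drawn from a fixed law with full support on $\mathbb Z$. The array $\omega_i=(X_i^{(l)},U_i^{(l)})_{l\ge1}$ again satisfies Assumption \ref{a:dep}. A \emph{mark} is a function of $\omega$ that is a finite product of coordinates $X^{(l)}$ and indicators $1\{U^{(l)}=j\}$ with $j\ge1$. Factors may be repeated.

A \emph{pattern} $\pi$ is a shape with a mark $\phi_a$ at each free vertex, such that $F$ is nonempty, $F$ induces a connected graph, and no edge joins two roots. Its weight is $m(\pi)=m(F)$. Given $y\in[0,1]^n$ and an injective map $x:R\to N_n$, put
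\[
Z_\pi(x)=\sum_i\ \prod_{a\in F}y_{i_a}^{m_a}\phi_a(\omega_{i_a})\prod_{\text{edges }ab}M_{i_ai_b},
\]
where $i$ runs over the injective extensions of $x$ to $R\cup F$.

A pattern is \emph{separated} if each mark contains an indicator and $\phi_a\phi_b\equiv0$ for $a\ne b$. Let $\mathcal P$ be the countable set of separated patterns with at least one edge between $R$ and $F$. For $\pi\in\mathcal P$, call $x$ \emph{admissible} if $y_{x_r}>0$ for some root $r$ adjacent to $F$, and let
\[
Z^*_\pi=\max_{x\text{ admissible}}|Z_\pi(x)| .
\]

Let $\pi$ be separated and $\emptyset\ne P\subset F$. Each connected component of $F\setminus P$, with its incident edges and with root set $R\cup P$, is a pattern in $\mathcal P$. I call these patterns $\sigma$ the \emph{pieces} of $\pi-P$. Their free vertices have the same degrees as in $\pi$.

Fix $\omega$ and $x$, and take
\begin{equation}\label{e:sets}
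V_r=\{x_r\},\qquad V_a=\{i\notin x(R):y_i\phi_a(\omega_i)\ne0\},\qquad z_a(i)=y_i^{m_a}\phi_a(\omega_i).
\end{equation}
These sets are disjoint, $T_R(x)=Z_\pi(x)$, and $T_{R\cup P}(x')=\prod_\sigma Z_\sigma(x')$. Every $x'$ is admissible for every piece, because each piece is adjacent to $P$. Thus $|T_{R\cup P}|\le\prod_\sigma Z_\sigma^*$. In particular, for $P=\{a\}$,
\begin{equation}\label{e:one}
|Z_\pi(x)|\le\Bigl(\sum_{v\notin x(R)}\ \prod_{r\in R\text{ adjacent to }a}|M_{x_rv}|\Bigr)\prod_\sigma Z^*_\sigma .
\end{equation}
If $P$ is a path in $F$ that starts at $a$, declare $a$ a root, apply Lemma \ref{l:path}, and sum over the position of $a$ by the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{e:path}
|Z_\pi(x)|\le n^{1+o(1)}\Delta^{(m(P)-m_a)/2}\Bigl(1+\prod_\sigma Z^*_\sigma\Bigr).
\end{equation}

Take $q$ copies of a pattern $\pi$ that share their roots. Identify some free vertices, with at most one vertex of each copy in any class, adding their weights and keeping all edges. Call the connected components of the resulting graph on the free vertices \emph{clusters}. Add simple edges between vertices of different clusters so that this graph becomes connected. The result is a shape, and a separated pattern with such a shape is called a \emph{$q$-fold gluing} of $\pi$.

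\begin{lemma}[Cumulant Expansion]\label{l:glue}
For every pattern $\pi$ and $q\ge2$, there are finitely many $q$-fold gluings $\Gamma$ of $\pi$ and constants $c_\Gamma$, not depending on $n$, $x$, or $y$, such that
\[
\kappa_q(Z_\pi(x))=\sum_\Gamma c_\Gamma\,EZ_\Gamma(x).
\]
\end{lemma}

\begin{proof}
Put $\xi(i)=\prod_a\phi_a(\omega_{i_a})$. By multilinearity, $\kappa_q(Z_\pi(x))$ is a sum over $(i^1,\dots,i^q)$ of the joint cumulants $\kappa(\xi(i^1),\dots,\xi(i^q))$, multiplied by the factors $y$ and $M$ of the $q$ copies. Group the terms according to the coincidences among the indices. Each group corresponds to one identification of free vertices and is a sum over injective placements $i$ of the classes. Fix a group and define
\[
\Psi(i)=\sum_\rho(-1)^{|\rho|-1}(|\rho|-1)!\prod_{\{a,b\}\text{ in different blocks of }\rho}(1-M_{i_ai_b}),
\]
where $\rho$ runs over the partitions of the set of clusters and $a,b$ are classes.

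If a term with $|\rho|\ge2$ is nonzero, no link joins the images of different blocks. The joint cumulant then vanishes by Assumption \ref{a:dep}. Hence $\Psi(i)=1$ whenever the joint cumulant is nonzero, and we may multiply each summand by $\Psi(i)$.

Now expand $\Psi$. Let $\mathcal E$ be a set of pairs of classes from different clusters. The coefficient of $\prod_{ab\in\mathcal E}(-M_{i_ai_b})$ is $\sum(-1)^{|\rho|-1}(|\rho|-1)!$, summed over the partitions that separate every pair in $\mathcal E$. This is the coefficient of $k$ in $\sum_\rho k(k-1)\cdots(k-|\rho|+1)$, summed over the same partitions. The latter sum is the chromatic polynomial of the graph that $\mathcal E$ induces on the clusters. It is divisible by $k^2$ when that graph is disconnected. Only sets $\mathcal E$ that connect the clusters therefore remain.

Next, write the joint cumulant as a linear combination of products of moments. Write each product as a single expectation, using disjoint sets of superscripts $l$ in its different factors. Finally, number the classes $1,2,\dots$ and multiply the mark of class $a$ by $1\{U^{(l_0)}=a\}$, where $l_0$ is an unused superscript. For injective $i$, this multiplies the expectation by a fixed positive constant. It also makes the pattern separated.
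\end{proof}

\subsection{Proof of Theorem \ref{t:cum}}

\begin{proof}
\emph{Step 1: the weights.} List as $(\pi_k,r_k)$, $k\ge1$, all pairs consisting of a pattern in $\mathcal P$ and a root adjacent to its free vertices. For $y\in[0,1]^n$ and $u\in N_n$, define
\[
\mu_k(u)=\max_{x:\,x_{r_k}=u}|EZ_{\pi_k}(x)|,\qquad
\Lambda_u(y)=\sum_{k\ge1}2^{-k}\frac{\mu_k(u)^2}{1+n^{-1}\sum_v\mu_k(v)^2}.
\]
The series converges uniformly in $y$, so $\Lambda_u$ is continuous. Also $\sum_u\Lambda_u\le n$. By Brouwer's fixed point theorem, there is $y\in[0,1]^n$ with
\[
y_u=\min\bigl\{1,\ \max\{0,\ 2-n^{-2t}\Lambda_u(y)\}\bigr\}\qquad\text{for all }u .
\]
Fix such a $y$ for each $n$. If $y_u<1$, then $\Lambda_u>n^{2t}$, which happens for at most $n^{1-2t}$ nodes. If $y_u>0$, then $\Lambda_u<2n^{2t}$, so
\begin{equation}\label{e:trim}
\mu_k(u)^2\le2^{k+1}n^{2t}\Bigl(1+\frac1n\sum_v\mu_k(v)^2\Bigr).
\end{equation}

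For $\pi\in\mathcal P$, let $e(\pi)$ be the smallest $e\ge0$ such that $\|Z^*_\pi\|_{L^q}\le n^{e+o(1)}$ for every $q$. Trivially $e(\pi)\le m(\pi)$. There are at most $n^{|R|}$ maps $x$, and $q$ is arbitrary. To bound $e(\pi)$, it therefore suffices to bound all moments of $Z_\pi(x)$ uniformly over admissible $x$. The goal is to show that
\begin{equation}\label{e:goal}
e(\pi)\le(\alpha/2+t)\,m(\pi)\qquad\text{for all }\pi\in\mathcal P .
\end{equation}

\emph{Step 2: the means.} Let $\pi\in\mathcal P$ and let $x$ be admissible. Choose a root $r$ with $y_{x_r}>0$ that is adjacent to some $a\in F$. I claim that
\begin{equation}\label{e:mean}
|EZ_\pi(x)|\le n^{\,t+\alpha m_a/2+\sum_\sigma e(\sigma)+o(1)},
\end{equation}
where $\sigma$ runs over the pieces of $\pi-\{a\}$.

Let $(\pi,r)=(\pi_k,r_k)$, and let $x(u)$ attain $\mu_k(u)$. Number the roots $1,\dots,|R|$. For each root $b$, let $V_b$ be the set of nodes $i$ with $U_i^{(l)}=-b$ for all the color superscripts $l$ used in the marks of $\pi$. For each free vertex $b$, let $V_b=\{i:y_i\phi_b(\omega_i)\ne0\}$, with $z_b$ as in \eqref{e:sets}. All these sets are disjoint, because marks use positive colors.

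The event that $x(u)_b\in V_b$ for every root $b$ has a fixed probability $c>0$. It is independent of $Z_\pi(x(u))$, which does not involve the colors at the roots. On this event, $Z_\pi(x(u))=T_R(x(u))$. Lemma \ref{l:path} for the path $r,a$ gives
\[
\frac cn\sum_u\mu_k(u)^2\le E\Bigl[\frac1n\sum_{u\in V_r}\max_{x:\,x_r=u}T_R(x)^2\Bigr]\le n^{o(1)}\Delta^{m_a}E\Bigl(1+\prod_\sigma Z^*_\sigma\Bigr)^2 .
\]
H\"older's inequality and \eqref{e:trim} now yield \eqref{e:mean}.

\emph{Step 3: slack.} Fix $\eta>0$, and put
\[
B_\gamma(\pi)=\sum_{a\in F}\Bigl(\gamma m_a+\frac{\eta}{\deg a}\Bigr),
\]
where degrees count multiplicities and include edges to roots. Let $\gamma\le1$ be the smallest number such that $e(\pi)\le B_\gamma(\pi)$ for all $\pi\in\mathcal P$. Suppose, for a contradiction, that $\delta=\gamma-\alpha/2-t>0$. Define the slack of a pattern by
\[
\slack(\pi)=B_\gamma(\pi)-e(\pi)\ge0 .
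\]
The function $B_\gamma$ is a sum over free vertices, and passing to pieces preserves their degrees. Hence \eqref{e:path} implies, for every path $P$ in $F$,
\begin{equation}\label{e:slack}
\slack(\pi)\ge\delta\,m(P)+\sum_{\sigma\text{ piece of }\pi-P}\slack(\sigma)-1 .
\end{equation}
Steps 4--6 show that $\slack(\pi)\ge c\,m(\pi)$ for some $c>0$ and all $\pi\in\mathcal P$. This contradicts the minimality of $\gamma$.

\emph{Step 4: patterns of bounded weight have slack bounded away from zero.} Let $m(\pi)\le k$. If some free vertex is adjacent to $D_0$ distinct roots, then \eqref{e:one} and Lemma \ref{l:basic}(ii) give $e(\pi)\le\sum_\sigma e(\sigma)$. In that case $\slack(\pi)\ge\gamma\ge\delta$.

Otherwise, all free vertices have degree at most $D=k(k+D_0)$. Let $\Gamma$ be a $q$-fold gluing of $\pi$, with $q\ge2$. Since its free vertices induce a connected graph, each copy of $\pi$ has a vertex that is identified with another vertex or receives a new edge. If the class of such a vertex consists of vertices with degrees $d_1,\dots,d_j$, its degree in $\Gamma$ exceeds each $d_l$. Its reciprocal degree is therefore at most
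\[
\sum_{l=1}^j\frac1{d_l+1}\le\sum_{l=1}^j\Bigl(\frac1{d_l}-\frac1{2D^2}\Bigr).
\]
It follows that
\[
e(\Gamma)\le B_\gamma(\Gamma)\le q\Bigl(B_\gamma(\pi)-\frac\eta{2D^2}\Bigr).
\]
A map $x$ that is admissible for $\pi$ is admissible for $\Gamma$. Lemma \ref{l:glue} and \eqref{e:mean} thus give, uniformly over admissible $x$,
\[
|\kappa_q(Z_\pi(x))|\le n^{q(B_\gamma(\pi)-\eta/(2D^2))+o(1)}\quad(q\ge2),\qquad
|EZ_\pi(x)|\le n^{B_\gamma(\pi)-\delta+o(1)} .
\]
Moments are sums of products of cumulants. In both cases, we conclude that
\begin{equation}\label{e:small}
\slack(\pi)\ge c(k):=\min\Bigl\{\delta,\ \frac{\eta}{2k^2(k+D_0)^2}\Bigr\}>0\qquad\text{whenever }m(\pi)\le k .
\end{equation}

\emph{Step 5: there is $k_*$ such that $\slack(\pi)\ge3$ whenever $m(\pi)>k_*$.} Suppose $\slack(\pi)<3$. By \eqref{e:slack}, every path $P$ in $F$ has weight less than $L=\lceil4/\delta\rceil$, and the pieces of $\pi-P$ have total slack less than $4$.

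Take a depth-first search tree of the graph on $F$. Its height is less than $L$. Define $k_0=L$ and $k_{j+1}=L+4k_j/c(k_j)$. I show by induction on $j$ that the subtree below and including any vertex $a$ has weight at most $k_j$ if its height is at most $j$. This is clear for $j=0$.

Suppose that the subtree at $a$ has height at most $j+1$, and let $P$ be the tree path from the starting vertex to $a$. In a depth-first search tree, every edge of the graph joins a vertex to one of its ancestors. The subtrees at the children of $a$ are therefore pieces of $\pi-P$. Each has weight at most $k_j$, and so has slack at least $c(k_j)$ by \eqref{e:small}. Thus $a$ has at most $4/c(k_j)$ children, and its subtree has weight at most $k_{j+1}$. We may take $k_*=k_L$.

\emph{Step 6: slack grows linearly.} Call a pattern large if its weight exceeds $k_*$, and small otherwise. Put $b=c(k_*)/k_*\le\delta$. By \eqref{e:small}, small patterns satisfy $\slack(\pi)\ge b\,m(\pi)$. I show by induction on the weight that large patterns satisfy
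\[
\slack(\pi)\ge1+b\,m(\pi)/2 .
\]

Start a path $P$ at any free vertex. As long as $\pi-P$ has exactly one large piece, extend $P$ by one vertex into that piece. This is possible because the large piece is always adjacent to the last vertex of $P$: at each stage it is a component left by deleting that vertex from the previous large piece, or from $F$ at the first stage. The process stops with either no large piece or at least two.

If there are at least two, \eqref{e:slack} and the induction hypothesis give $\slack(\pi)\ge b\,m(\pi)/2+2-1$. If there is none, \eqref{e:slack} gives $\slack(\pi)\ge b\,m(\pi)-1$. Averaging this with $\slack(\pi)\ge3$ proves the claim.

Thus $e(\pi)\le B_{\gamma-b/2}(\pi)$ for all $\pi\in\mathcal P$, which is the desired contradiction. Hence $\gamma\le\alpha/2+t$, and so $e(\pi)\le(\alpha/2+t+\eta)m(\pi)$. Since $e(\pi)$ does not depend on $\eta$, letting $\eta\to0$ proves \eqref{e:goal}.

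\emph{Step 7: conclusion.} The sum $\sum_iy_iX_i^{(1)}$ is $Z_\pi$ for the pattern with no roots and one free vertex, of weight one and with mark $X^{(1)}$. By Lemma \ref{l:glue}, its $q$-th cumulant is a fixed linear combination of terms $EZ_\Gamma$ with $\Gamma$ separated and $m(\Gamma)=q$. By \eqref{e:one}, $|Z_\Gamma|\le n\prod_\sigma Z^*_\sigma$, where the pieces have total weight at most $q-1$. H\"older's inequality and \eqref{e:goal} give $E|Z_\Gamma|\le n^{1+(q-1)(\alpha/2+t)+o(1)}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:clt}}

\begin{proof}
Take a small $\varepsilon\in(0,1-\alpha)$ and apply Theorem \ref{t:cum} with $2t=1-\alpha-\varepsilon$. Let $S=\sum_iX_i$, $S'=\sum_iy_iX_i$, and $z_i=(1-y_i)X_i$. At most $h=\lceil n^{\alpha+\varepsilon}\rceil$ of the weights differ from one.

Under (ii), $\Var(S-S')=O(n^\zeta h)=o(n)$ if $\varepsilon<1-\alpha-\zeta$. Under (i), note that $Ez_iz_j=0$ for distinct unlinked nodes, while $M_{ij}=1$ for linked ones. Lemma \ref{l:basic}(iii) gives
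\[
\Var(S-S')=E\|z\|^2+E[z^\top Mz]\le n^{\alpha+\varepsilon+o(1)}+n^{2\alpha-1/2+3\varepsilon/2+o(1)},
\]
which is $o(n)$ for small $\varepsilon$. In both cases, $(S-S')/\sigma_n\to0$ in $L^2$ and $\Var(S'/\sigma_n)\to1$.

Since $n^t\sqrt\Delta=n^{(1-\varepsilon)/2}$, Theorem \ref{t:cum} gives $\kappa_q(S'/\sigma_n)\to0$ for every $q>1+1/\varepsilon$. Theorem 1 of \citet{Janson1988} states that a sequence converges in law to $N(0,1)$ if its means tend to zero, its variances tend to one, and its cumulants of every sufficiently high order tend to zero. It applies to $S'/\sigma_n$, and the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:fail}}\label{app:fail}

\begin{proof}
Let $\mathbf 1$ be the vector of ones. There is a constant $K\ge1$ such that, almost surely, $\|A-p\mathbf 1\mathbf 1^\top\|\le K\sqrt n$ for all large $n$ \citep[Section 4.4]{Vershynin2018}. Put $c=1/(2K)$ and $\varepsilon_n^2=cp/\sqrt n$. Let $Y^0$ be a centered Gaussian vector with covariance matrix
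\[
I+\frac{c}{\sqrt n}(A-p\mathbf 1\mathbf 1^\top),
\]
whose eigenvalues lie in $[1/2,3/2]$. Let $\xi$ be an independent standard normal variable, and put $Y_i=Y^0_i+\varepsilon_n\xi$. Then $Y$ is Gaussian with covariance matrix $I+cA/\sqrt n$. It has standard normal marginals and satisfies Assumption \ref{a:dep}.

For standard normals with correlation $\rho$, the covariance of their cosines is $e^{-1}(\cosh\rho-1)$. The covariance matrix of $X$ thus has nonnegative entries and bounded row sums, and
\[
4\sigma_n^2/n\to e^{-1}(\cosh1-1+pc^2/2)>0 .
\]

By the Gaussian Poincar\'e inequality, $\sum_i\cos Y_i^0$ and $\sum_i\sin Y_i^0$ have variances at most $3n/2$. Also $E\sin Y_i^0=0$ and $E\cos Y_i^0=e^{-(1-\varepsilon_n^2)/2}$. The addition formula for the cosine gives
\[
\frac2{\sqrt n}\sum_iX_i=\frac1{\sqrt n}\sum_i\bigl(\cos Y_i^0-E\cos Y^0_i\bigr)+\frac{cp\,e^{-1/2}}2(1-\xi^2)+o_p(1).
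\]
The first term on the right is tight and independent of $\xi$. Every subsequential limit is therefore a sum of two independent variables, one of which is a nonzero multiple of $1-\xi^2$. By Cram\'er's decomposition theorem, such a sum is not normal.
\end{proof}

\subsection{Proofs of Corollaries \ref{c:m} and \ref{c:gmm}}

\begin{proof}
Since the degrees are at most $2\Delta$, the sample mean of any bounded function of $Y_i$ has variance $O(\Delta/n)=o(1)$. The finite-net argument in Theorem 1 of \citet{Sasaki2025} then gives uniform convergence in probability of the sample means of $f$ on $\Theta$. It does the same for $D_\theta g$ on the ball in Assumption \ref{a:reg}. Both limits are continuous. Consistency of the two estimators follows from Theorem 2.1 of \citet{NM1994}.

In both settings, $Eg(Y_i,\theta_0)=0$. For M estimation, this follows by differentiating under the expectation. Fix a vector $w$, scaled so that $X_i=w^\top g(Y_i,\theta_0)$ satisfies $|X_i|\le1$. If $w^\top\Sigma w=0$, then $n^{-1/2}\sum_iX_i\to0$ in $L^2$. Otherwise, Assumption \ref{a:var} supplies the hypotheses of Theorem \ref{t:clt}; when $\alpha\ge3/4$, the bound on the covariance norm passes to linear combinations by the Cauchy--Schwarz inequality. The Cram\'er--Wold device gives
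\[
n^{-1/2}\sum_ig(Y_i,\theta_0)\stackrel{d}{\to}N(0,\Sigma).
\]
Together with consistency, the uniform convergence of the derivatives, and the rank conditions, this verifies the hypotheses of Theorems 3.1 and 3.2 of \citet{NM1994}.
\end{proof}

\subsection{Proof of Corollary \ref{c:hac}}

\begin{proof}
By polarization, it suffices to treat $w^\top\hat\Sigma w$, with $w$ and $X_i$ as in the preceding proof. Put $\tilde X_i=w^\top\tilde g_i$. Since $\sum_i\tilde X_i=0$ and $(1-p)(I+M)=I+A-p\mathbf 1\mathbf 1^\top$,
\[
n\,w^\top\hat\Sigma w=(1-p)\,\tilde X^\top(I+M)\tilde X .
\]
Assumptions \ref{a:reg} and \ref{a:var} give $\|\tilde X-X\|=O_p(1)$. By Lemma \ref{l:basic}(i), replacing $\tilde X$ by $X$ changes the right side by $O_p(\sqrt{n\Delta}\log n)=o_p(n)$. Moreover,
\[
E[X^\top(I+M)X]=\Var\Bigl(\sum_iX_i\Bigr)\qquad\text{and}\qquad\Var(\|X\|^2)=O(n\Delta)=o(n^2).
\]

It remains to bound $\Var(X^\top MX)$. Apply Lemma \ref{l:glue} with $q=2$ and $y=\mathbf 1$ to the pattern without roots that consists of one edge, with unit weights and marks $X^{(1)}$. In a two-fold gluing, the two edges coincide, share a vertex, or are joined by a new edge. In each case some path contains all the vertices, whose total weight is four. Hence \eqref{e:path} gives
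\[
\Var(X^\top MX)\le n^{1+o(1)}\Delta^{3/2},
\]
which is $o(n^2)$ for $\alpha<2/3$. Chebyshev's inequality completes the proof.
\end{proof}

\end{document}
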